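\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\ts}{\widetilde\sigma}

\title{A short proof of the error bounds for GSVD components\\
computed from augmented matrix pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A component of the generalized singular value decomposition (GSVD) of two
real matrices $A$ and $B$ of full column rank can be recovered from an
eigenpair of either of two augmented matrix pairs. Huang and Jia bounded the
resulting errors for a simple generalized singular value and a real computed
eigenpair with positive eigenvalue. We derive their bounds for the value and
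for all three vectors from one sum of squares. The vector bounds need a
correction: as printed, they can be too small by a factor arbitrarily close
to $\sqrt2$. We prove them with the residual norm as the measure of the
perturbation, and an example of order two shows that the constants are then
best possible. For a sufficiently small residual, the same argument also
lowers the explicit factor $\max\{1,\|B^\dagger\|^2\}$, or
$\max\{1,\|A^\dagger\|^2\}$, in the bounds for the left vectors to its square
root.

\medskip\noindent
\textbf{Keywords} Generalized singular value decomposition $\cdot$ augmented
matrix pair $\cdot$ residual $\cdot$ error bound $\cdot$ chordal distance

\smallskip\noindent
\textbf{Mathematics Subject Classification} 65F15 $\cdot$ 65F35 $\cdot$ 15A18
$\cdot$ 15A42
\end{abstract}

\section{Introduction}\label{sec:1}

The generalized singular value decomposition (GSVD) goes back to Van Loan
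\cite{vanloan} and to Paige and Saunders \cite{paige}. For
$A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$, both of rank $n$,
it reads
\begin{equation}\label{gsvd}
 A=UCX^{-1},\qquad B=VSX^{-1}.
\end{equation}
Here $U^TU=V^TV=I_n$, the matrix $X$ is nonsingular, and
$C={\rm diag}\{\alpha_i\}$ and $S={\rm diag}\{\beta_i\}$ have positive
diagonal entries with $\alpha_i^2+\beta_i^2=1$. The generalized singular
values are $\sigma_i=\alpha_i/\beta_i$, and we put $\Sigma=CS^{-1}$. We give
the wanted component the index $1$ and omit that index. Thus $u,v,x$ are the
first columns of $U,V,X$, and $\sigma=\alpha/\beta$ is assumed to be simple.

Hochstenbach \cite{hochstenbach} computes such a component from one of the
augmented pairs
\begin{align}
 (\wh A,\wh B)&=\left(\begin{bmatrix}0&A\\A^T&0\end{bmatrix},
 \begin{bmatrix}I&0\\0&B^TB\end{bmatrix}\right),\label{form1}\\
 (\wt B,\wt A)&=\left(\begin{bmatrix}0&B\\B^T&0\end{bmatrix},
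 \begin{bmatrix}I&0\\0&A^TA\end{bmatrix}\right).\label{form2}
\end{align}
They have the eigenpairs $(\sigma,y)$ and $(1/\sigma,z)$, respectively, where
\[
 y=\begin{bmatrix}u\\x_\beta\end{bmatrix},\qquad
 z=\begin{bmatrix}v\\x_\alpha\end{bmatrix},\qquad
 x_\beta=\frac x\beta,\qquad x_\alpha=\frac x\alpha .
\]
The contour integral method of Liu, Shan and Shao \cite{liu} and the LOBPCG
method of Shan \cite{shan} are also built on \eqref{form1}. Zwaan
\cite{zwaan} proposes a larger pair that contains no cross product, and
Huang and Jia \cite{hj2} give a method that works on $A$ and $B$ directly.

The accuracy that \eqref{form1} and \eqref{form2} deliver was analyzed by
Huang and Jia in \cite{hj}. Their final result, Theorem 3.4, bounds the errors
in the recovered $u$, $v$ and $x$, and their Theorem 2.3 bounds the error in
$\sigma$. To reach the former, they diagonalize the augmented pairs
(Lemma 2.1), partition the eigenvector matrices and estimate the complementary
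blocks (Theorem 2.6), and translate the eigenvalue gaps (Theorem 2.7). They
then prove an inequality for the angles of stacked vectors (Lemma 3.1) and two
recovery theorems (Theorems 3.2 and 3.3). The latter result rests on a
separate argument with a quotient of bilinear forms (Theorem 2.2). We know of
no other proof of these results.

In this paper we replace that chain by one lemma, from which each of the two
theorems follows in a few lines. We regard $\wh u$ and $B\wh x$, formed from
the two blocks of the computed eigenvector, as approximations to the unit
vectors $u$ and $v$. In the bases supplied by \eqref{gsvd}, a weighted
residual norm is a sum of squares that controls both errors term by term.
Nothing beyond \eqref{gsvd} is quoted in the proofs. Since $v$ is reached
directly, and not through $x$ as in \cite{hj}, we also gain a factor
$\max\{1,\|B^\dagger\|\}$ for the left vectors when the residual is small.

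One correction to \cite{hj} cannot be avoided. Between (2.24) and (2.26) of
that paper, the norm $\|\wh E-\hs\wh F\|$ of the perturbation is replaced by
$(\|\wh E\|^2+\hs^2\|\wh F\|^2)^{1/2}$, which may be smaller by a factor
$\sqrt2$. We show that the printed vector bounds do fail for this reason. We
prove them with the relative residual norm in that place. It never exceeds
$\|\wh E-\hs\wh F\|$, so our statements contain the ones that the original
argument supports. The bounds for $\sigma$ are proved as printed.

The ideas behind the lemma are classical. It is a one-vector relative of the
$\sin\theta$ theorem of Davis and Kahan \cite{davis} and, more closely, of
Wedin's bound from two residuals \cite{wedin}, applied to $AB^\dagger$.
Aligning left and right vectors by one common factor is the point of view of
Dopico \cite{dopico} and of Dopico and Moro \cite{dopicomoro}. Testing a
residual against the exact eigenvector is standard \cite{stewartsun}, and the
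description \eqref{sine} of the sine is already used in \cite{hj}. What we add
is the short route from these ideas to the GSVD bounds, together with the
correction and the refinement.

Section~\ref{sec:2} contains the lemma and the bounds for $\sigma$, and
Section~\ref{sec:3} the bounds for the vectors. Section~\ref{sec:4} compares
the two formulations. Section~\ref{sec:5} gives the example, and
Section~\ref{sec:6} concludes.

All quantities are real, $\|\cdot\|$ is the 2-norm, $\dagger$ marks the
Moore--Penrose inverse, and $e_i$ is the $i$th coordinate vector. We write
$\kappa_A=\max\{1,\|A^\dagger\|\}$ and $\kappa_B=\max\{1,\|B^\dagger\|\}$.
For $f\neq0$,
\begin{equation}\label{sine}
 \sin\angle(f',f)=\min_{\nu\in\mathbb R}\frac{\|f-\nu f'\|}{\|f\|}.
\end{equation}
If $f'\ne0$ too, this equals $(1-(f^Tf')^2/(\|f\|\|f'\|)^2)^{1/2}$ and is
therefore symmetric in $f$ and $f'$.

\section{Residual analysis and the accuracy of generalized singular
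values}\label{sec:2}

As in \cite{hj}, the computed eigenpairs $(\hs,\wh y)$ and $(1/\ts,\wt z)$,
with $\hs,\ts>0$, are exact for perturbed pairs:
\begin{equation}\label{pert}
 (\wh A+\wh E)\wh y=\hs(\wh B+\wh F)\wh y,\qquad
 (\wt B+\wt F)\wt z=\ts^{-1}(\wt A+\wt E)\wt z .
\end{equation}
The perturbations need not be symmetric or small. Only the directions of the
recovered vectors matter, so we leave them unnormalized:
\[
 \wh y=\begin{bmatrix}\wh u\\\wh x\end{bmatrix}\ne0,\quad \wh v=B\wh x,
 \qquad\qquad
 \wt z=\begin{bmatrix}\wt v\\\wt x\end{bmatrix}\ne0,\quad \wt u=A\wt x .
\]
The relative residual norms and the relative gaps are
\begin{align*}
 \wh\rho&=\frac{\|(\wh A-\hs\wh B)\wh y\|}{\|\wh y\|}\le\|\wh E-\hs\wh F\|,&
 \wh\gamma&=\min_{i>1}\Big\{\Big|1-\frac{\sigma_i}{\hs}\Big|,1\Big\},\\
 \wt\rho&=\frac{\|(\wt A-\ts\wt B)\wt z\|}{\|\wt z\|}\le\|\wt E-\ts\wt F\|,&
 \wt\gamma&=\min_{i>1}\Big\{\Big|1-\frac{\ts}{\sigma_i}\Big|,1\Big\},
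\end{align*}
where the inequalities come from \eqref{pert}. We assume that the gaps, taken
to be $1$ if $n=1$, are positive, and we set
\begin{equation}\label{t}
 \wh t=\frac{\kappa_B^2\,\wh\rho}{\hs\,\wh\gamma},\qquad
 \wt t=\frac{\kappa_A^2\,\wt\rho}{\wt\gamma}.
\end{equation}

Formulation \eqref{form2} is formulation \eqref{form1} for the pair $(B,A)$.
This interchange swaps $u$ with $v$ and $\alpha$ with $\beta$, and it turns
$\sigma_i,\hs,\wh\rho,\wh\gamma$ into
$1/\sigma_i,1/\ts,\wt\rho/\ts,\wt\gamma$, hence $\wh t$ into $\wt t$. We
therefore give proofs for \eqref{form1} only.

\subsection{The residual inequality}

\begin{lemma}\label{lem}
With $\mu=\frac12(u^T\wh u+v^T\wh v)$, we have
\begin{equation}\label{key}
 \|\wh y-\mu y\|\le
 \kappa_B\sqrt{\|\wh u-\mu u\|^2+\|\wh v-\mu v\|^2}\le\wh t\,\|\wh y\|.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because
$\wh x-\mu x_\beta=B^\dagger(\wh v-\mu v)$.

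For the second, put $W=XS^{-1}$. Then $AW=U\Sigma$, $BW=V$ and
$\|W\|=\|B^\dagger V\|\le\kappa_B$. Write $\wh u=Uc+u_\perp$ with
$U^Tu_\perp=0$, and $\wh x=Wd$, so that $\wh v=Vd$ and
$\mu=\frac12(c_1+d_1)$. The blocks $r_1=A\wh x-\hs\wh u$ and
$r_2=A^T\wh u-\hs B^T\wh v$ of the residual $r=(\wh A-\hs\wh B)\wh y$ satisfy
\begin{equation}\label{blocks}
 r_1=U(\Sigma d-\hs c)-\hs u_\perp,\qquad W^Tr_2=\Sigma c-\hs d .
\end{equation}
Hence, by the parallelogram law,
\[
 \kappa_B^2\|r\|^2\ge\|r_1\|^2+\|W^Tr_2\|^2
 =\hs^2\|u_\perp\|^2+\frac12\sum_{i=1}^n
 \Big[(\sigma_i-\hs)^2(c_i+d_i)^2+(\sigma_i+\hs)^2(c_i-d_i)^2\Big].
\]
Drop the term containing $(\sigma_1-\hs)^2$. Each remaining weight $\hs^2$ or
$(\sigma_i\pm\hs)^2$ is at least $(\hs\wh\gamma)^2$, so
\[
 \frac{\kappa_B^2\|r\|^2}{(\hs\wh\gamma)^2}\ge
 \|u_\perp\|^2+\frac{(c_1-d_1)^2}2+\sum_{i>1}(c_i^2+d_i^2)
 =\|\wh u-\mu u\|^2+\|\wh v-\mu v\|^2 .
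\]
Since $\|r\|=\wh\rho\,\|\wh y\|$, this is the second inequality.
\end{proof}

\subsection{The accuracy of generalized singular values}

The error is measured by the chordal distance
\[
 \chi(\hs,\sigma)=\frac{|\hs-\sigma|}{\sqrt{1+\hs^2}\sqrt{1+\sigma^2}},
\]
which does not change when both arguments are inverted.

\begin{theorem}\label{thm:value}
Let $\wh y$ and $\wt z$ be scaled so that $y^T\wh B(\wh y-y)=0$ and
$z^T\wt A(\wt z-z)=0$, and put $\delta_1=\|\wh y-y\|/\|y\|$ and
$\delta_2=\|\wt z-z\|/\|z\|$. Then
\begin{align}
 \chi(\hs,\sigma)&\le\frac{(\|x\|^2+\beta^2)(1+\delta_1)}{2\beta}
 \sqrt{\|\wh E\|^2+\|\wh F\|^2},\label{val1}\\
 \chi(\ts,\sigma)&\le\frac{(\|x\|^2+\alpha^2)(1+\delta_2)}{2\alpha}
 \sqrt{\|\wt E\|^2+\|\wt F\|^2}.\label{val2}
\end{align}
If $\wh t<1$, the scaling of $\wh y$ is possible and
$\delta_1\le\wh t/(1-\wh t\,)$. The same holds for $\wt t$, $\wt z$ and
$\delta_2$.
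\end{theorem}

\begin{proof}
As $y^T\wh B\wh y=2\mu$ and $y^T\wh By=2$, the scaling means $\mu=1$. By
\eqref{blocks}, $y^Tr=(\sigma-\hs)(c_1+d_1)=2(\sigma-\hs)$. Therefore
\[
 2|\hs-\sigma|\le\|y\|\|\wh y\|\big(\|\wh E\|+\hs\|\wh F\|\big)
 \le\|y\|^2(1+\delta_1)\sqrt{1+\hs^2}\sqrt{\|\wh E\|^2+\|\wh F\|^2}.
\]
This is \eqref{val1}, because
$\|y\|^2/\sqrt{1+\sigma^2}=(\|x\|^2+\beta^2)/\beta$. If $\wh t<1$, then
\eqref{key} excludes $\mu=0$, and for $\mu=1$ it gives
$\delta_1\le\wh t\,(1+\delta_1)$.
\end{proof}

Suppose that the perturbations are $\mathcal O(\epsilon)$ and that $\hs$
approximates $\sigma$, in the sense that $|\hs-\sigma|\le g/2$ with
$g=\min_{i>1}\{|\sigma_i-\sigma|,\sigma\}$. Then $\hs\wh\gamma\ge g/2$, so
$\wh t$ and $\delta_1$ are $\mathcal O(\epsilon)$. The same applies to
$\delta_2$ after the interchange, and we have obtained Theorem 2.3 of
\cite{hj}.

\section{The accuracy of generalized singular vectors}\label{sec:3}

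The main result now follows, with no restriction on the size of the
perturbations.

\begin{theorem}\label{thm:main}
Let $A$ and $B$ have full column rank, let $\sigma$ be simple, and let
\eqref{pert} hold with $\hs,\ts,\wh\gamma,\wt\gamma>0$. Then, with $\wh t$ and
$\wt t$ given by \eqref{t},
\begin{align}
 \sin\angle(\wh y,y)&\le\wh t,&
 \sin\angle(\wt z,z)&\le\wt t,\label{by}\\
 \sin\angle(\wh x,x)&\le\sqrt{1+\|x_\beta\|^{-2}}\;\wh t,&
 \sin\angle(\wt x,x)&\le\sqrt{1+\|x_\alpha\|^{-2}}\;\wt t,\label{bx}\\
 \sin\angle(\wh u,u)&\le\sqrt{1+\|x_\beta\|^{2}}\;\wh t,&
 \sin\angle(\wt v,v)&\le\sqrt{1+\|x_\alpha\|^{2}}\;\wt t,\label{bu}\\
 \sin\angle(\wh v,v)&\le\|B\|\sqrt{1+\|x_\beta\|^{2}}\;\wh t,&
 \sin\angle(\wt u,u)&\le\|A\|\sqrt{1+\|x_\alpha\|^{2}}\;\wt t.\label{bv}
\end{align}
\end{theorem}

\begin{proof}
Lemma~\ref{lem} and \eqref{sine} give \eqref{by}. By the symmetry of the
sine, some $\nu$ satisfies
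\[
 \|y-\nu\wh y\|\le\wh t\,\|y\|=\wh t\,\sqrt{1+\|x_\beta\|^2}.
\]
The vectors $x_\beta-\nu\wh x$ and $u-\nu\wh u$ are the blocks of
$y-\nu\wh y$, and $v-\nu\wh v=B(x_\beta-\nu\wh x)$. Dividing their norms by
$\|x_\beta\|$, $\|u\|=1$ and $\|v\|=1$ gives \eqref{bx}--\eqref{bv}.
\end{proof}

Theorems 2.7 and 3.4 of \cite{hj} are \eqref{by} and \eqref{bx}--\eqref{bv},
printed with
\begin{equation}\label{printed}
 \wh\varepsilon=\sqrt{\|\wh E\|^2+\hs^2\|\wh F\|^2},\qquad
 \wt\varepsilon=\sqrt{\|\wt E\|^2+\ts^2\|\wt F\|^2}
\end{equation}
in the places of $\wh\rho$ and $\wt\rho$. We always have
$\wh\rho\le\sqrt2\,\wh\varepsilon$ and $\wt\rho\le\sqrt2\,\wt\varepsilon$, so
the printed bounds hold after multiplication by $\sqrt2$.
Section~\ref{sec:5} shows that no smaller factor will do. If
$(\wh E\wh y)^T\wh F\wh y\ge0$, for instance if $\wh E=0$ or $\wh F=0$, then
$\wh\rho\le\wh\varepsilon$, and the bounds for \eqref{form1} hold exactly as
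printed. The same is true of \eqref{form2} if
$(\wt E\wt z)^T\wt F\wt z\ge0$.

So far we have used only the outer terms of \eqref{key}. The middle term says
more about the left vectors.

\begin{theorem}\label{thm:left}
Under the assumptions of Theorem~\ref{thm:main},
\begin{align}
 \sqrt{\sin^2\angle(\wh u,u)+\sin^2\angle(\wh v,v)}
 &\le\frac{\sqrt{1+\|x_\beta\|^2}}{1-\wh t}\cdot
 \frac{\kappa_B\,\wh\rho}{\hs\,\wh\gamma}
 &&\text{if }\ \wh t<1,\label{left}\\
 \sqrt{\sin^2\angle(\wt u,u)+\sin^2\angle(\wt v,v)}
 &\le\frac{\sqrt{1+\|x_\alpha\|^2}}{1-\wt t}\cdot
 \frac{\kappa_A\,\wt\rho}{\wt\gamma}
 &&\text{if }\ \wt t<1.
\end{align}
\end{theorem}

\begin{proof}
Scale $\wh y$ so that $\mu=1$. By \eqref{sine} and \eqref{key}, the left side
of \eqref{left} is at most $\wh t\,\|\wh y\|/\kappa_B$, and
$\|\wh y\|\le\|y\|/(1-\wh t\,)$.
\end{proof}

Thus the explicit factor for the left vectors is $\kappa_B$ instead of
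$\kappa_B^2$, and $\|B\|$ disappears from the bound for $\wh v$.

\section{The choice between the two formulations}\label{sec:4}

We indicate how the rule of \cite{hj} follows. As in that paper, we compare
upper bounds, not the errors of a particular computation. Let
$\|A\|=\|B\|=1$, so that $\kappa_A$ and $\kappa_B$ are the condition numbers.
Take perturbations and residuals of the same size in both formulations, and
keep the leading order by setting $\hs=\ts=\sigma$ and $\delta_1=\delta_2=0$
in the bounds. From $Ax=\alpha u$ and $Bx=\beta v$ we get
\[
 \kappa_A^{-1}\le\sigma\le\kappa_B,\qquad 1\le\|x_\alpha\|\le\kappa_A,\qquad
 1\le\|x_\beta\|\le\kappa_B,\qquad \|x\|^2\ge\tfrac12 .
\]
The ratio of the bound \eqref{val1} to the bound \eqref{val2} therefore lies
between $\sigma/3$ and $3\sigma$.

For $q>1$, the number $\min\{q-1,1\}$ lies between $1-1/q$ and $2(1-1/q)$.
Taking $q=\max\{\sigma_i/\sigma,\sigma/\sigma_i\}$ for each $i>1$ gives
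$\frac12\le\wt\gamma/\wh\gamma\le2$, which is Theorem 2.8 of \cite{hj}.
Consequently $\wh t/\wt t\le2\kappa_B^2/\kappa_A$. For each of $x$, $u$ and
$v$, the bound of Theorem~\ref{thm:main} for \eqref{form1} is then at most
$3\kappa_B^3/\kappa_A$ times the bound for \eqref{form2}. The same statement
holds with the roles reversed. This leads to three cases.
\begin{itemize}
\item When $\kappa_A$ and $\kappa_B$ are both modest, the two sets of bounds
 agree up to modest factors.
\item When $\kappa_B$ is modest and $\kappa_A\gg\kappa_B^3$, formulation
 \eqref{form1} has much smaller vector bounds in Theorem~\ref{thm:main}. Its
 bound for $\sigma$ is at most $3\kappa_B$ times the other one, and is much
 smaller if $\sigma$ is small.
\item When $\kappa_A$ is modest and $\kappa_B\gg\kappa_A^3$, the same is true
 of \eqref{form2}, with $\kappa_A$ and $1/\sigma$ in the places of $\kappa_B$
 and $\sigma$.
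\end{itemize}

\section{An example}\label{sec:5}

The following family shows that the constants in Section~\ref{sec:3} are best
possible and that the factor $\sqrt2$ is necessary. For $k\ge1$,
$0<\omega<1$ and $h>0$, let
\[
 A={\rm diag}\{1,\omega/k\},\quad B={\rm diag}\{1,1/k\},\qquad
 \hs=1,\quad\wh u=e_1,\quad\wh x=e_1+he_2 .
\]
Then $\|A\|=\|B\|=1$, $\kappa_B=k$, $\sigma=1$, $\sigma_2=\omega$,
$\wh\gamma=1-\omega$ and $u=v=x_\beta=e_1$. The residual has the blocks
$r_1=(\omega h/k)e_2$ and $r_2=-(h/k^2)e_2$, whence
\[
 \wh t=\frac{h\sqrt{1+\omega^2k^2}}{(1-\omega)\sqrt{2+h^2}}.
\]
The true errors are
\[
 \sin\angle(\wh y,y)=\frac h{\sqrt{2+h^2}},\qquad
 \sin\angle(\wh x,x)=\frac h{\sqrt{1+h^2}},\qquad
 \sin\angle(\wh v,v)=\frac h{\sqrt{k^2+h^2}}.
\]
Fix $k$ and let $\omega,h\to0$, so that $\wh t\sim h/\sqrt2$. The ratio of
the two sides tends to $1$ in \eqref{by}, \eqref{bx} and \eqref{left}, and
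also in \eqref{bv} when $k=1$. For $k=1$, exchanging $\wh u$ and $\wh x$
leaves $\wh t$ unchanged and does the same for \eqref{bu}.

It remains to realize these vectors by perturbations as in \eqref{pert}. We
use a standard construction of symmetric backward errors; see \cite{higham}.
Let $H$ be the Householder reflector that maps $\wh y/\|\wh y\|$ to
$r/\|r\|$, and set
\[
 \wh F=-\wh E=\tfrac12\,\wh\rho\,H .
\]
Then $(\wh A+\wh E-\wh B-\wh F)\wh y=r-\wh\rho H\wh y=0$, so \eqref{pert}
holds. The perturbations are symmetric and tend to zero with $h$, and
\eqref{printed} gives $\wh\varepsilon=\wh\rho/\sqrt2$. Hence each bound for
\eqref{form1} in Theorems 2.7 and 3.4 of \cite{hj}, as printed, can be exceeded
by a factor arbitrarily close to $\sqrt2$. For instance, $k=1$ and
$\omega=h=0.1$ give $\sin\angle(\wh x,x)\approx0.0995$, while the printed
bound is approximately $0.0788$. Interchanging $A$ and $B$ gives the same
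conclusions for \eqref{form2}.

\section{Conclusions}\label{sec:6}

For a pair of full column rank and a simple generalized singular value, the
error bounds of Huang and Jia for both augmented formulations follow from the
residual relations \eqref{blocks} and the inequality \eqref{key} that they
imply. The bounds for the value hold as printed. Those for the vectors hold,
with best possible constants, once the perturbation is measured by the
residual norm. When $\wh t<1$ or $\wt t<1$, respectively, the same inequality
saves one power of $\kappa_B$ or $\kappa_A$ for the left vectors. The
correction is at most a factor $\sqrt2$ and leaves the rule of Huang and Jia
for choosing a formulation unchanged.

\end{document}
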